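# Locally Private Smooth Contextual Multi-armed Bandits: Minimax Regret and the Need to Pull Suboptimal Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under local differential privacy (LDP), contextual bandits with Lipschitz rewards are no harder than classification, and a tuning-free elimination policy is optimal. We show that both conclusions fail for smoother rewards. For privacy budgets $\varepsilon\le1$, we determine the minimax regret, up to logarithmic factors, for every Hölder smoothness $\alpha$, every nondegenerate margin exponent $\beta$, every dimension and every fixed number of arms. With three or more arms and $\alpha>1$, the regret exponent has two elbows. Past the first, at $\beta=1/\alpha$, the bandit is polynomially harder than private classification. Past the second, at $\beta=1$, the optimal rate requires pulling arms where they are known to be suboptimal, and no policy is optimal for all $\beta$ at once. With two arms, the exponent between the elbows depends on the integer part of $1/\beta$. For three or more arms we also find the minimax regret with private auxiliary data under covariate shift. A dataset polynomially smaller than the horizon can improve the rate.

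*Keywords:* local differential privacy, contextual multi-armed bandit, Hölder smoothness, margin condition, transfer learning

## 1 Introduction

A contextual multi-armed bandit (MAB) chooses actions on the basis of users' covariates, which are often sensitive. Local differential privacy (LDP; Duchi et al., 2018) protects them by requiring each user to randomize their data before the server sees it. For linear rewards, square-root regret under LDP was obtained by Li et al. (2024), Chen and Rakhlin (2025) and Chen et al. (2025). Richard (2026) determined the rate for finitely many contexts.

The nonparametric problem with a margin condition was formulated by Ma et al. (2025). For Lipschitz rewards on $[0,1]^d$, margin exponent $\beta$, horizon $n$ and budget $\varepsilon\le1$, they obtained the rate $n(n\varepsilon^2)^{-(1+\beta)/(2+2d)}$. Chen and Rakhlin (2025) treat Lipschitz rewards without a margin. The results of Ma et al. suggest a simple picture:

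- Regret per round equals the private classification rate of Berrett and Butucea (2019).
- Arm elimination, in the style of Perchet and Rigollet (2013), is optimal and needs no knowledge of $\beta$.
- Auxiliary data improve the rate only when their effective size exceeds that of the target data.

Without privacy, Hu et al. (2022) extended the first point to higher smoothness, assuming in addition that the optimal decision regions are regular. Under LDP we know of no minimax regret result for Hölder smoothness above one.

We therefore ask three questions. *(i) What is the minimax regret under LDP for arbitrary smoothness? (ii) Is it still enough to discard an arm once it is known to be suboptimal? (iii) How much are auxiliary data worth?*

Our contributions are as follows. *(i)* We prove matching lower and upper bounds for all smoothness levels and every fixed number of arms, with no assumption on the decision regions. *(ii)* We show that discarding suboptimal arms can cost a polynomial factor, and that adaptation to $\beta$ is in general impossible. *(iii)* We give an optimal policy that deliberately revisits eliminated arms. *(iv)* We determine the rate under covariate shift. In it, the bandit's own data behave like a *shifted* auxiliary dataset.

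Section 2 presents the results and the policy, Section 3 adds auxiliary data, and Section 4 concludes. All proofs are in the supplement that follows.

**Notation.** Let $\mathcal X=[0,1]^d$ and $[K]=\{1,\dots,K\}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B(x,r)$ for a closed ball intersected with $\mathcal X$. The number of balls of radius $r$ needed to cover $E$ is $\mathcal N(E,r)$. A *dyadic* number is an integer power of two. For dyadic $h\le1$, $\mathcal I_h$ is the partition of $\mathcal X$ into cubes (*bins*) of side $h$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the parameters of the model class, never on sample sizes, budgets or exploration coefficients. The symbol $\lessapprox$ also hides a fixed power of $\log n$.

## 2 Locally Private Smooth Contextual Bandits

### 2.1 Preliminaries

**Privacy.** We use the sequentially interactive model.

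**Definition 2.1.** A channel from raw data $Z$ to a message $\tilde Z$ is $\varepsilon$-LDP if $\mathbb P(\tilde Z\in E\mid Z=z)\le e^\varepsilon\,\mathbb P(\tilde Z\in E\mid Z=z')$ for all $z,z'$ and measurable $E$.

**Contextual multi-armed bandits.** Users carry i.i.d. vectors $(X,Y^{(1)},\dots,Y^{(K)})\in\mathcal X\times[0,1]^K$. The context has unknown law $\mathrm P$ with support $S$. The reward functions are $f_k(x)=\mathbb E[Y^{(k)}\mid X=x]$, and the *gap* of arm $k$ is $g_k=\max_jf_j-f_k$.

At time $t\in[n]$, the server uses past messages and its own randomness to choose a decision rule $\pi_t(\cdot\mid x)$ and an $\varepsilon$-LDP channel. User $t$ pulls $A\sim\pi_t(\cdot\mid X)$, observes $Y=Y^{(A)}$, and sends $(X,A,Y)$ through the channel. Let $\Pi(\varepsilon)$ be the class of such policies. The regret is
$$R_n(\pi)=\sum_{t=1}^n\int\sum_{k}\pi_t(k\mid x)\,g_k(x)\,d\mathrm P(x).$$
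Throughout, $n\ge2$, $\varepsilon\in(0,1]$ and $N:=n\varepsilon^2\ge1$.

### 2.2 Minimax Optimal Regret Bound

Let $\Lambda(K,\alpha,\beta)$ be the class of distributions satisfying the next three assumptions.

**Assumption 2.2 (Smoothness).** Put $l=\lceil\alpha\rceil-1$. Each $f_k$ belongs to the class $\mathcal H$ of functions $\mathcal X\to[0,1]$ whose partial derivatives of orders $1,\dots,l$ are bounded by $L$, and whose derivatives of order $l$ are $(\alpha-l)$-Hölder with constant $L$.

**Assumption 2.3 (Bounded density).** $\underline c\,r^d\le\mathrm P(B(x,r))\le\overline c\,r^d$ for all $x\in S$ and $r\in(0,1]$.

**Assumption 2.4 (Margin).** $\mathrm P(0<g_k\le t\text{ for some }k)\le C_{\rm mar}\,t^\beta$ for all $t\in(0,1]$.

For $\alpha=1$ these are the assumptions of Ma et al. (2025), except that Assumption 2.3 is imposed only on $S$, as in Cai et al. (2024). This matters when $\beta>1$. If $S=\mathcal X$, a Lipschitz gap that vanishes on a set of positive measure, but not everywhere, has $\mathrm P(0<g_k\le t)$ at least of order $t$. Full support and $\beta>1$ would thus force one arm to be optimal everywhere.

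We assume $0\le(\alpha\wedge1)\beta\le d$, since otherwise all positive gaps on $S$ are bounded away from zero. In lower bounds, $\underline c$ is a sufficiently small constant and $\overline c,C_{\rm mar}$ are sufficiently large ones. Define
$$\omega(\beta)=\frac{\alpha(1+\beta)}{2\alpha+2d+2\gamma_0},\qquad
\gamma_0=\begin{cases}0,&\alpha\le1\ \text{ or }\ \beta\le1/\alpha,\\ \alpha\beta-1,&1/\alpha<\beta\le1,\\ (\alpha-1)(1+\beta)/2,&\alpha>1\ \text{ and }\ 1<\beta\le d.\end{cases}\tag{1}$$

**Theorem 2.5 (Lower bound).** *Let $K\ge3$, or let $K=2$ and $\beta\notin(1/\alpha,1)$. Then*
$$\inf_{\pi\in\Pi(\varepsilon)}\ \sup_{\Lambda(K,\alpha,\beta)}\mathbb E R_n(\pi)\gtrsim nN^{-\omega(\beta)}.$$
*If $K\ge3$ and $\beta\le1$, this holds even when $\mathrm P$ is known to be uniform on $\mathcal X$.*

**Theorem 2.6 (Upper bound).** *Let $K\ge2$. The policy $\pi$ of Algorithm 1 belongs to $\Pi(\varepsilon)$. On every instance in $\Lambda(K,\alpha,\beta)$, with probability at least $1-n^{-2}$,*
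$$R_n(\pi)\lessapprox nN^{-\omega(\beta)}.$$

At $\alpha=1$ we recover the rate of Ma et al. (2025). The value $\gamma_0=0$ gives the classification rate, which a learner attains from $n$ uniformly explored samples (see Theorem 3.3). So in the last two cases of (1), the bandit is polynomially harder than classification. For example, if $\alpha=d=2$ and $\beta=\varepsilon=1$, the minimax regret is of order $n^{3/5}$, whereas classification suggests $n^{1/2}$. As $\alpha\to\infty$, $\omega(\beta)$ tends to $1/2$ for $\beta\le1$ and to $(1+\beta)/(3+\beta)$ for $\beta\ge1$.

The remaining case has a different answer.

**Theorem 2.7 (Two arms).** *Let $K=2$ and $1/\alpha<\beta<1$. Put $q=\lfloor1/\beta\rfloor$, $a=\alpha\wedge(q+1)$ and*
$$\omega_2=\omega(1/q)\wedge\frac{\alpha(1+\beta)}{2\alpha+2d+2(\alpha-a)\beta}.$$
*The regret bounds of Theorems 2.5 and 2.6 hold with $\omega_2$ in place of $\omega(\beta)$.*

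Since $a\beta>1$, we have $\omega_2=\omega(\beta)$ exactly when $d=1$ or $1/\beta$ is an integer. Otherwise two arms are polynomially easier than three.

The second elbow changes what an optimal policy has to do.

**Theorem 2.8 (Beyond the second elbow).** *Let $\alpha>1$ and $1<\beta\le d$.*

*(a) There are a finite subfamily of $\Lambda(2,\alpha,\beta)$ and a set $S^+$ such that arm 2 is suboptimal on $S^+$ under every member, and the following holds. Every $\pi\in\Pi(\varepsilon)$ that never pulls arm 2 on $S^+$ satisfies, on some member,*
$$\mathbb ER_n(\pi)\gtrsim nN^{-\frac{\alpha(1+\beta)}{2\alpha+2d+2(\alpha-1)\beta}}.$$

*(b) Let $K\ge3$ and $1+2(d-1)/(\alpha+1)<\beta<d$. There is $\xi>0$ such that every $\pi\in\Pi(\varepsilon)$ satisfies*
$$\max_{\beta'\in\{\beta,d\}}\ \sup_{\Lambda(K,\alpha,\beta')}\frac{\mathbb ER_n(\pi)}{nN^{-\omega(\beta')}}\gtrsim N^\xi.$$

The bound in (a) is polynomially larger than the minimax rate. A learner who is told the subfamily, and avoids the pulls it knows to be suboptimal, therefore does worse than Algorithm 1, which is not told the subfamily. Part (b) shows that no policy that ignores $\beta$ is optimal throughout the range.

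### 2.3 Upper Bound Methodology

#### 2.3.1 Overview

Suppose an arm is pulled on a subset of a bin with mass $p$. A private message then carries information of order at most $\varepsilon^2p^2\Delta^2$ about a reward perturbation of height $\Delta$. If we pull the arm wherever its gap is at most $u$, then $p$ may scale as $u^\beta$. The information grows as $u^{2\beta}$ and the regret as $u^{1+\beta}$.

For $\beta\le1$ it is thus best to explore only where the arm might be optimal. For $\beta>1$ it is cheaper to explore whole bins for a shorter time. This reversal comes from privacy: without it, information is linear in $p$.

The policy has two components. The first is a private estimator that works on arbitrarily thin regions. The second is a rule for eliminating and revisiting arms.

#### 2.3.2 Estimating Reward Functions

Fix an arm $k$ and a decision rule, and put $\nu_k(E)=\mathbb P(X\in E,A=k)$. A *query* at scale $h$ specifies $\chi:\mathcal X\to[-1,1]$ and $b\in\{0,1\}$. Each user in a fresh block releases
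$$\tilde Z=\Big(\chi(X)\,Y^b\,\mathbf 1\{A=k,\ X\in I\}+\tfrac2\varepsilon\xi_I\Big)_{I\in\mathcal I_h},\tag{2}$$
where the $\xi_I$ are independent standard Laplace variables. The noiseless vector has $\ell_1$-norm at most one, so (2) is $\varepsilon$-LDP. The block average estimates $\int_I\chi f_k^b\,d\nu_k$ in all bins at once.

A *survey* of $T$ users runs the procedure below for every arm and every dyadic $h\in[n^{-1/d},1]$, in all bins in parallel. This takes $O(\log^3n)$ queries, which are given blocks of equal size. The *tolerance* of the survey is
$$\tau=\tau(T)=C_\tau\log^2 n/(\varepsilon\sqrt T),$$
with $C_\tau$ a large constant.

For a bin $I$ with centre $x_I$, let $\psi(x)\in\mathbb R^D$ list the monomials of degree at most $l$ in $(x-x_I)/h$, divided by $\sqrt D$. Thus $0<|\psi|\le1$ on $I$. Put $\lambda=400D^2\tau$. For $E\subseteq I$ and an invertible matrix $U$, define
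$$H(U)=\int_E\frac{U\psi\,\psi^\top}{|U\psi|}\,d\nu_k+\lambda\sum_{i=1}^D\frac{Ue_ie_i^\top}{|Ue_i|},\qquad v(U)=\int_E\frac{U\psi}{|U\psi|}f_k\,d\nu_k,$$
where $e_1,\dots,e_D$ is the standard basis. Each entry of the two integrals takes one query. Hats denote the resulting estimates.

The procedure builds a *certified set* $G_{k,h}$, initially empty. If $\lambda>1$, it certifies nothing. Otherwise it starts from $E=I$ and repeats the following round $\lceil\log_2n\rceil$ times.

1. Set $U=\mathrm{Id}$. Then apply $\lceil\log_2n\rceil$ times the update $U\leftarrow\{\mathrm{sym}(\widehat H(U)U^\top)+\mathrm{Id}/100\}^{-1/2}U$, where $\mathrm{sym}$ denotes the symmetric part.
2. For the final $U$, query $\widehat H$, $\widehat v$ and $\widehat\nu_k(E)$. Put $\bar\nu=\widehat\nu_k(E)+\tau+\tau h^{-\alpha}$.
3. At each $x\in E$ with $|U\psi(x)|\,\bar\nu\le4D$, set $\widehat f_{k,h}(x)=\psi(x)^\top\widehat H^{-1}\widehat v$ and move $x$ from $E$ to $G_{k,h}$.

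**Proposition 2.9.** *There is a constant $C_0\ge1$ such that, with probability at least $1-n^{-2}$, every completed survey satisfies, for all $k$, $h$ and $I\in\mathcal I_h$,*
$$|\widehat f_{k,h}-f_k|\le C_0h^\alpha\ \text{ on }G_{k,h},\qquad \nu_k(I\setminus G_{k,h})\le C_0\tau h^{-\alpha}.\tag{3}$$

#### 2.3.3 Eliminating and Revisiting Arms

Let $\mathcal H_k$ be the set of $f\in\mathcal H$ with $|f-\widehat f_{k,h}|\le C_0h^\alpha$ on $G_{k,h}$, for all scales and all completed surveys. Let $\underline f_k$ and $\overline f_k$ be its pointwise infimum and supremum. Define
$$W_k=\overline f_k-\underline f_k,\qquad \underline g_k=\max_j\underline f_j-\overline f_k.$$
Over time $W_k$ decreases and $\underline g_k$ increases. Under (3), for any arm $k^*$ that is optimal at $x$,
$$\underline g_k(x)\le g_k(x)\le\underline g_k(x)+W_k(x)+W_{k^*}(x).\tag{4}$$
Call arm $k$ *active* at $x$ if $\underline g_k(x)\le0$. By (4), optimal arms are always active.

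If $\alpha>1$ and $\beta>1$, let $h_\circ$ be the smallest dyadic number that is at least $N^{-1/(2\alpha+2d+2\gamma_0)}$. Otherwise let $h_\circ=\infty$. Put $L_1=\sqrt dL$, and let $c_T$ be a small constant.

> **Algorithm 1.** For epochs $s=0,1,\dots$, until time $n$:
>
> 1. Put $h_s=2^{-s}$. Let $T_s$ be the smallest integer with $\tau(T_s)\le c_Th_s^{\alpha+d}$.
> 2. Put $E_k=\{\underline g_k\le0\}$. If $h_s\ge h_\circ$ (a *wide* epoch), add to $E_k$ the set $\{\underline g_k\le8L_1h_s,\ W_k>h_s^\alpha\}$.
> 3. Survey the next $T_s$ users. A user answering a query about arm $k$ pulls $k$ if $X\in E_k$. In all other cases the user pulls the first active arm.
> 4. Update $\underline f_k$ and $\overline f_k$.

If a step is ever undefined, the policy pulls arm 1 from then on. This can happen only outside the event of Proposition 2.9.

#### 2.3.4 Summary and discussions

Each user sends at most one message, so the policy is $\varepsilon$-LDP. It uses $\beta$ only through $h_\circ$. One policy therefore serves all $\beta\le1$, and all $\beta$ when $\alpha\le1$.

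Elimination based on mean absolute error under LDP is due to Li et al. (2024). Step 1 and the weighted estimator adapt the information-weighted regression of Chen et al. (2025), which is related to the Lewis weight iteration of Cohen and Peng (2015). Refitting on the uncertified set resembles the layering of Auer (2002). Here it prevents the Taylor error from being amplified on thin regions.

Lattimore and Szepesvári (2017) showed that informative suboptimal arms can improve instance-dependent constants in linear bandits. In our problem they change the minimax exponent.

## 3 Auxiliary Data Sources

### 3.1 Preliminaries

We follow the setting of Ma et al. (2025). There is a fixed number $M$ of auxiliary datasets. The $m$-th holds $n_m$ i.i.d. triples $(X,A,Y)$, with context law $\mathrm Q_m$, behaviour policy $\pi^{(m)}$, and the same conditional reward laws as the target. Each triple may be accessed once, through an adaptively chosen $\varepsilon_m$-LDP channel with $\varepsilon_m\le1$.

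**Definition 3.1** (Kpotufe and Martinet, 2021; Cai et al., 2024). Source $m$ has *transfer exponent* $\gamma_m\ge0$ and *exploration coefficient* $\kappa_m\in(0,1]$ if
$$\mathrm Q_m(B(x,r))\ge C_\gamma r^{\gamma_m}\mathrm P(B(x,r))\quad\text{for all }x\in S,\ r\in(0,1],$$
and $\pi^{(m)}(k\mid x)\ge\kappa_m/K$ for all $k$ and $x$.

Let $\Lambda(K,\alpha,\beta,\gamma,\kappa)$ be the resulting class. Put $N_0=N$, $N_m=\kappa_m^2n_m\varepsilon_m^2$ and $\bar n=n\vee\max_mn_m$.

### 3.2 Minimax Optimal Regret Bound

With $\gamma_0$ as in (1), define
$$h_\star=\min_{0\le m\le M}N_m^{-1/(2\alpha+2d+2\gamma_m)}.$$

**Theorem 3.2 (Lower bound).** *Let $K$ and $\beta$ be as in Theorem 2.5, and let $C_\gamma$ be sufficiently small. Every policy that respects the budgets $\varepsilon,\varepsilon_1,\dots,\varepsilon_M$ satisfies*
$$\sup_{\Lambda(K,\alpha,\beta,\gamma,\kappa)}\mathbb ER_n(\pi)\gtrsim nh_\star^{\alpha(1+\beta)}.$$

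**Theorem 3.3 (Upper bound).** *Let $K\ge2$. The policy of Section 3.3 respects these budgets. On every instance in $\Lambda(K,\alpha,\beta,\gamma,\kappa)$, with probability at least $1-\bar n^{-2}$,*
$$R_n(\pi)\lesssim nh_\star^{\alpha(1+\beta)}\log^C\bar n.$$

The target data enter the rate exactly like a source with transfer exponent $\gamma_0$. Source $m$ improves the rate once $N_m$ polynomially exceeds $N^{(\alpha+d+\gamma_m)/(\alpha+d+\gamma_0)}$. If $\gamma_m<\gamma_0$, this threshold is polynomially *smaller* than $N$, which cannot happen for Lipschitz rewards.

### 3.3 Upper Bound Methodology

Run one survey on each auxiliary dataset, with its own budget, and use the results to initialize the sets $\mathcal H_k$. Then run Algorithm 1. In all surveys and in Proposition 2.9, replace $n$ by $\bar n$. The policy needs no knowledge of $\gamma_m$ or $\kappa_m$. When the sources are accurate enough, the condition $W_k>h_s^\alpha$ switches off the revisiting of eliminated arms.

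## 4 Conclusions and Discussions

We determined the minimax regret exponent of locally private contextual bandits over all Hölder classes. The agreement with classification, the optimality of elimination and free adaptation to the margin all hold for $\alpha\le1$. Each can fail for every $\alpha>1$.

Several questions remain. We treat $K$ as fixed, assume $\varepsilon\le1$ and known $\alpha$, and do not optimize logarithms or computation. For two arms with $1/\alpha<\beta<1$, we do not determine the rate with auxiliary data. The proof of Theorem 2.8(b) uses tied arms, which Assumption 2.4 permits. The exact set of margin exponents over which adaptation is possible is open.

## References

- Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35.
- Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3.
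- Berrett, T. and Butucea, C. (2019). Classification under local differential privacy. arXiv:1912.04629.
- Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7.
- Cai, C., Cai, T. T. and Li, H. (2024). Transfer learning for contextual multi-armed bandits. *Ann. Statist.* 52.
- Carbery, A., Christ, M. and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12.
- Chen, F., Li, J., Rakhlin, A. and Simchi-Levi, D. (2025). Beyond covariance matrix: the statistical complexity of private linear regression. arXiv:2502.13115.
- Chen, F. and Rakhlin, A. (2025). Decision making in changing environments: robustness, query-based learning, and differential privacy. arXiv:2501.14928.
- Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. *STOC*.
- Duchi, J. C., Jordan, M. I. and Wainwright, M. J. (2018). Minimax optimal procedures for locally private estimation. *JASA* 113.
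- Fefferman, C. and Phong, D. H. (1978). On positivity of pseudo-differential operators. *PNAS* 75.
- Hu, Y., Kallus, N. and Mao, X. (2022). Smooth contextual bandits: bridging the parametric and nondifferentiable regret regimes. *Oper. Res.* 70.
- Kpotufe, S. and Martinet, G. (2021). Marginal singularity and the benefits of labels in covariate-shift. *Ann. Statist.* 49.
- Lattimore, T. and Szepesvári, C. (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.
- Li, J., Simchi-Levi, D. and Wang, Y. (2024). On the optimal regret of locally private linear contextual bandit. arXiv:2404.09413.
- Ma, Y., Jiang, F., Zhao, Z., Yang, H. and Yu, Y. (2025). Locally private nonparametric contextual multi-armed bandits with transfer learning. arXiv:2503.08098.
- Perchet, V. and Rigollet, P. (2013). The multi-armed bandit problem with covariates. *Ann. Statist.* 41.
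- Richard, H. (2026). Improved regret bounds in tabular RL under local differential privacy. arXiv:2611.03026.

# Supplement

## S.1 Proofs of the Lower Bounds

Throughout this section, $h\le1/16$ is dyadic and rewards are Bernoulli. The constant $c_0$ is small enough that all specified reward functions lie in $\mathcal H$ and take values in $[1/4,3/4]$. Unspecified arms have $f_k\equiv0$, so their gaps are at least $1/4$ and do not affect the margin exponent. We write $x=(y,z)\in[0,1]^{d-1}\times[0,1]$, and $R(V)$ for the regret incurred on a set $V$.

### S.1.1 A reduction

A *hard family* with parameters $(J,\mu,\Delta,\Gamma)$ consists of instances indexed by $\sigma\in\{\pm1\}^J$ with a common $\mathrm P$, disjoint sets $V_1,\dots,V_J$, and *cores* $V_b^0\subseteq V_b$ of mass $\mu$. We require:

- **(H1)** Changing $\sigma_b$ changes only $f_2$, only on $V_b$, and by at most $2\Delta$.
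- **(H2)** On $V_b^0$, arm 2 has gap at least $\Delta/2$ if $\sigma_b=-1$, and every other arm does if $\sigma_b=1$.
- **(H3)** $\mathrm P(V_b\cap\{g_2\le u\})\le C\mu+\Gamma u$ for all $u>0$.
- **(H4)** $\Delta\asymp h^\alpha$, $\mathrm P(V_b)\lesssim h^d$, and no $V_b$ contains a point of $h\mathbb Z^d$ with $z\ge2h$.

**Lemma S.1.** *Suppose a hard family satisfies*
$$N\Delta^2\mu(\mu+\Gamma\Delta)\lesssim1,\tag{5}$$
*and $N_mh^{2\alpha+2d+2\gamma_m}\le1$ for all $m\in[M]$. Then there are sources satisfying Definition 3.1 for which every private policy has $\max_\sigma\mathbb E_\sigma R_n\gtrsim nJ\mu\Delta$.*

*Proof.* **Sources.** Let $\mathrm Q^\circ$ be uniform on the points of $h\mathbb Z^d\cap\mathcal X$ with $z\ge2h$, and put $\mathrm Q_m=h^{\gamma_m}\mathrm P+(1-h^{\gamma_m})\mathrm Q^\circ$. The transfer inequality is immediate for $r\le Ch$. For $r>Ch$ it follows from $\mathrm Q^\circ(B(x,r))\gtrsim r^d$. Let $\pi^{(m)}$ pull arm 2 with probability $\kappa_m/K$ and the other arms with equal probabilities. By (H4), $\mathrm Q_m(V_b)\lesssim h^{d+\gamma_m}$.

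**Information.** Fix $\sigma,\sigma'$ differing only at $b$. Put $p_t=\int_{V_b}\pi_t(2\mid x)\,d\mathrm P$, and let $r_t$ be the $t$-th term of $R(V_b)$ under $\sigma$. By (H3),
$$r_t\ge\int_0^\infty(p_t-C\mu-\Gamma u)_+\,du,\qquad\text{so}\qquad p_t\le C\mu+\sqrt{2\Gamma r_t}.$$
Given the past messages, the two laws of a user's triple are within total variation $2\Delta p_t$ for target user $t$. For a user of source $m$, they are within $2\Delta\kappa_m\mathrm Q_m(V_b)$.

An $\varepsilon$-LDP channel maps laws at total variation distance $v$ to laws with Kullback–Leibler divergence at most $4(e^\varepsilon-1)^2v^2$ (Duchi et al., 2018, Theorem 1). By the chain rule, the laws of the transcript satisfy
$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma'})\lesssim N\Delta^2\mu^2+\varepsilon^2\Delta^2\Gamma\,\mathbb E_\sigma R(V_b)+\sum_{m=1}^MN_mh^{2\alpha+2d+2\gamma_m}.\tag{6}$$

**Regret.** We claim that $\mathbb E_\sigma R(V_b)+\mathbb E_{\sigma'}R(V_b)\gtrsim n\mu\Delta$. We may assume $\mathbb E_\sigma R(V_b)\le n\mu\Delta$, in which case (5) bounds (6) by a constant. Consider the event
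$$\mathcal E=\Big\{\sum_t\int_{V_b^0}\pi_t(2\mid x)\,d\mathrm P\ge n\mu/2\Big\},$$
which is determined by the transcript. By (H2), $R(V_b)\ge n\mu\Delta/4$ on $\mathcal E$ under one instance, and on $\mathcal E^c$ under the other. The Bretagnolle–Huber inequality says that these two probabilities sum to at least $\frac12e^{-\mathrm{KL}}$. This proves the claim. Averaging over $\sigma$ and summing over $b$ proves the lemma. ∎

### S.1.2 Three constructions

**Construction I: $\alpha\beta\le d$.** This is the classical family (Audibert and Tsybakov, 2007). Take $J=\lceil h^{\alpha\beta-d}\rceil$ bins with centres $x_b$. Let $V_b$ and $V_b^0$ be the open balls about $x_b$ of radii $h/2$ and $h/4$. Put $\Delta=c_0h^\alpha$ and
$$f_1=\tfrac12,\qquad f_2=\tfrac12+\Delta\sum_b\sigma_b\big(1-4|x-x_b|^2/h^2\big)_+^\alpha.$$

If $\alpha\beta\le1$, let $\mathrm P$ be uniform on $\mathcal X$. Then
$$\mathrm P(0<|f_1-f_2|\le t)\lesssim Jh^d\{1\wedge(t/\Delta)^{1/\alpha}\}\lesssim t^\beta.$$
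If $\alpha\beta>1$, let $\mathrm P$ be uniform on the union of the balls of radius $h/4$ about all bin centres. Then $|f_1-f_2|\asymp\Delta$ on a set of mass $\lesssim\Delta^\beta$, and $f_1=f_2$ on the rest of $S$.

In both cases the family lies in $\Lambda(K,\alpha,\beta)$ and is hard, with $\mu\asymp h^d$ and $\Gamma=0$. Condition (5) reads $Nh^{2\alpha+2d}\lesssim1$, and $J\mu\Delta\asymp h^{\alpha(1+\beta)}$.

**Construction II: $K\ge3$ and $1/\alpha<\beta\le1$.** Let $\mathrm P$ be uniform on $\mathcal X$. Put $w=h^{\alpha\beta}/24$ and $\Delta=c_0h^\alpha/24$, so that $6w\le h/4$ and $\Delta\le c_0w$. Let $\varphi$ be smooth and nonincreasing, equal to 1 on $[0,1/4]$ and to 0 on $[1/2,\infty)$, with $\varphi'\ne0$ where $\varphi=1/2$. Let $y_b$ range over the $J=h^{1-d}$ bin centres of $[0,1]^{d-1}$. Define
$$f_1=\tfrac12+c_0(z-4w),\qquad f_3=\tfrac12,\qquad f_2=\tfrac12-\Delta+\Delta\sum_b(1+\sigma_b)\,\varphi\Big(\frac{|y-y_b|}h\Big)\varphi\Big(\frac zh\Big).$$
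Take $V_b=\{|y-y_b|<h/2,\ z<h/2\}$ and $V_b^0=\{|y-y_b|\le h/4,\ z\le w\}$.

We check the margin. For $z>6w$, arm 1 is optimal and the other gaps are at least $c_0z/6$. For $z\le6w$, the functions $f_2,f_3$ do not depend on $z$. So in this strip the sets $\{|f_1-f_2|\le t\}$ and $\{|f_1-f_3|\le t\}$ have mass $\lesssim t$. The set $\{|f_2-f_3|\le t\}$ has mass $\lesssim w\{1\wedge(t/\Delta)\}\lesssim t^\beta$ there. Hence Assumption 2.4 holds.

The family is hard, with $\mu\asymp h^{d-1}w$ and $\Gamma\asymp h^{d-1}$. Since $\Gamma\Delta\lesssim\mu$, condition (5) reads $Nh^{2\alpha+2d+2(\alpha\beta-1)}\lesssim1$. Again $J\mu\Delta\asymp h^{\alpha(1+\beta)}$.

**Construction III.** Fix $\zeta\in[1,d]$ and a dyadic $w\le h$. We first build a support that thins out towards $z=0$.

Define nested collections $\mathcal T_i$ of dyadic cubes of side $2^{-i}$, starting from $\mathcal T_0=\{[0,1]^{d-1}\}$. At the steps $i$ where $\lfloor i(d-\zeta)/(d-1)\rfloor$ increases, every cube keeps all its children. At the other steps it keeps one. (For $d=1$, each $\mathcal T_i$ is a single point.) A cube of $\mathcal T_i$ then has $\asymp2^{(i'-i)(d-\zeta)}$ descendants in $\mathcal T_{i'}$.

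The *box* of $F\in\mathcal T_i$ is $F\times[2^{-i-1},2^{-i}]$. Let $S^+$ be the union of the boxes with $2^{-i}\ge16w$, so that $z\ge8w$ on $S^+$.

Among the cubes of side $h$, choose $J\asymp h^{\zeta-d}$ cubes $F_b$ whose open triple dilations $3F_b$ are disjoint. Put $V_b=(3F_b\times[0,2h))\cap\mathcal X$. Let $V_b^0$ be the union of the boxes of the descendants of $F_b$ of side $w$. Let $\phi_b$ be a rescaled copy of a fixed smooth $[0,1]$-valued function, equal to 1 on $F_b\times[0,h]$ and to 0 off $V_b$.

Let $\mathrm P$ be uniform on $S=S^+\cup\bigcup_bV_b^0$, which has volume at least $1/2$. To check Assumption 2.3, take $x$ in a box of side $2^{-i}$. If $r\le C2^{-i}$, that box supplies volume $\gtrsim r^d$ to $B(x,r)$. Otherwise $B(x,r)$ contains an ancestor's box that has side $\asymp r$ and lies in $S^+$. Summing the volumes of boxes gives
$$\mu\asymp h^{d-\zeta}w^\zeta,\qquad \mathrm P(z\le r)\lesssim r^\zeta,\qquad \mathrm P(V_b\cap\{z\le r\})\lesssim h^{d-\zeta}(r\wedge h)^\zeta.\tag{7}$$

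Now fix an integer $1\le q\le\alpha$. Take $w\in(h^{\alpha/q}/2,h^{\alpha/q}]$ and $\Delta=2c_0w^q$, and set
$$f_1=\tfrac12+c_0z^q,\qquad f_2=\tfrac12+\Delta\sum_b\sigma_b\phi_b.$$
On the core $V_b^0$ we have $\sigma_b(f_2-f_1)\ge\Delta/2\ge c_0z^q$. On $S^+$ we have $f_1-f_2\ge c_0z^q/2\ge\Delta$. By (7), the margin condition holds with exponent $\zeta/q$, and $J\mu\Delta\asymp h^{\alpha(1+\zeta/q)}$.

For (H3), the mass of $V_b\cap S^+\cap\{g_2\le u\}$ is zero when $u<\Delta$, and is $\lesssim h^d\{1\wedge(u/h^q)\}^{\zeta/q}$ in general. We use two cases.

- **III(a): $q=1$.** We may take $\Gamma\asymp h^{d-1}$, and then $\mu\lesssim\Gamma\Delta$. Condition (5) reads $Nh^{2\alpha+2d+(\alpha-1)(1+\zeta)}\lesssim1$.
- **III(b): $\zeta\le q$.** We may take $\Gamma\asymp\mu/\Delta$. Condition (5) reads $Nh^{2(\alpha+d-\zeta+\alpha\zeta/q)}\lesssim1$.

### S.1.3 Proofs of the theorems

*Proof of Theorems 2.5 and 3.2.* Theorem 2.5 is the case $M=0$. Take $h\in(h_\star/32,h_\star/16]$. Use Construction I if $\gamma_0=0$, Construction II if $1/\alpha<\beta\le1$ and $K\ge3$, and III(a) with $\zeta=\beta$ in the remaining cases. In each case (5) reads $Nh^{2\alpha+2d+2\gamma_0}\lesssim1$, which holds. Lemma S.1 gives regret $\gtrsim nh^{\alpha(1+\beta)}$. ∎

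*Proof of the lower bound in Theorem 2.7.* Construction III(b) with $\zeta=1$ and power $q$ has margin exponent $1/q\ge\beta$. It gives the bound $nN^{-\omega(1/q)}$. This suffices for $d=1$, where $\omega_2=\omega(1/q)=1/2$.

For $d\ge2$ we have $1<a\beta\le2\le d$. If $a=\alpha$, use Construction I. Otherwise use III(b) with power $q+1$ and $\zeta=(q+1)\beta$. Either gives the second exponent in the definition of $\omega_2$. ∎

*Proof of Theorem 2.8.* (a) Use III(a) with $\zeta=\beta$. A policy that avoids arm 2 on $S^+$ has $p_t\le\mu$, so the term with $\Gamma$ disappears from (6). The proof of Lemma S.1 then needs only
$$N\Delta^2\mu^2\asymp Nh^{2\alpha+2d+2(\alpha-1)\beta}\lesssim1.$$
Choosing $h$ accordingly gives the claim.

(b) The lower bound on $\beta$ is equivalent to $\omega(\beta)>1/2$, so $\omega(d)>1/2$ as well. By Theorem 2.5 we may assume that $N$ is large. For $\beta'\in\{\beta,d\}$, define $h_{\beta'}$ by $h_{\beta'}^{\alpha(1+\beta')}=N^{-\omega(\beta')}$. By (1), $h_d/h_\beta$ is a positive power of $N$.

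Take a dyadic $h\asymp\sqrt{h_\beta h_d}$. Then $h^{\alpha(1+d)}\le N^{-1/2}\le h^{\alpha+d}$. Hence there is a dyadic $w\in[h^\alpha,h]$ with
$$w^d\asymp h^{\alpha\beta}\wedge N^{-1/2}h^{-\alpha}.$$
Use the support of Construction III with $\zeta=d$, so that $J=1$ and $\mu\asymp w^d$. Put $\Delta=c_0h^\alpha\le c_0w$. For $\sigma\in\{-1,0,1\}$, set
$$f_1=\tfrac12+c_0(z-4w),\qquad f_2=\tfrac12+\sigma\Delta\phi_1,\qquad f_3=\tfrac12.$$
All positive gaps on $S$ are $\gtrsim z$, except for a gap $|\sigma|\Delta$ between arms 2 and 3 on the core. Since $\mu\lesssim\Delta^\beta$, instance $0$ lies in $\Lambda(K,\alpha,d)$ and instances $\pm1$ lie in $\Lambda(K,\alpha,\beta)$. Property (H3) holds with $\Gamma\asymp h^{d-1}$, so the derivation of (6) gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{\pm1})\lesssim1+\varepsilon^2h^{2\alpha+d-1}\mathbb E_0R_n.$$

Suppose first that $\mathbb E_0R_n\ge\varepsilon^{-2}h^{1-d-2\alpha}$. This exceeds $nN^{-\omega(d)}=\varepsilon^{-2}h_d^{1-d-2\alpha}$ by a power of $N$, as required.

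Otherwise both divergences are bounded. Let $\mathcal E$ be the event from the proof of Lemma S.1. One of $\mathcal E,\mathcal E^c$, say $\mathcal E'$, has $\mathbb P_0$-probability at least $1/2$. By data processing,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{\pm1})\ge\tfrac12\log\{1/\mathbb P_{\pm1}(\mathcal E')\}-\log2,$$
so $\mathbb P_{\pm1}(\mathcal E')\gtrsim1$. For one of the two signs, the expected regret is therefore
$$\gtrsim n\mu\Delta\asymp n\,(h^{\alpha(1+\beta)}\wedge N^{-1/2}).$$
This exceeds $nN^{-\omega(\beta)}$ by a power of $N$. ∎

## S.2 Error Analysis

*Proof of Proposition 2.9.* If $\lambda>1$, then (3) holds trivially for $C_0\ge400D^2$. Suppose $\lambda\le1$. Each block then has $\gtrsim C_\tau^2\log n/(\varepsilon\tau)^2$ users. Apply Bernstein's inequality conditionally on the past, with a union bound over queries and bins. For large $C_\tau$, with probability at least $1-n^{-2}$, all answers in all completed surveys are within $\tau$ of their means. We work on this event. Note that $\tau\ge1/n$.

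Fix a bin and a round. Write $\nu=\nu_k$, $\delta=1/200$ and $\Sigma(U)=H(U)U^\top$. The matrix $\Sigma(U)$ is positive definite, and
$$\operatorname{tr}\Sigma(U)=\int_E|U\psi|\,d\nu+\lambda\sum_i|Ue_i|.$$
If $\Sigma(U)\preceq2\,\mathrm{Id}$, then $\|U\|\le2D/\lambda$, and hence
$$\int_E|U\psi|\,d\nu\le2D,\qquad\|\widehat H(U)U^\top-\Sigma(U)\|\le D\tau\cdot2D/\lambda=\delta.\tag{8}$$

**Step 1.** Suppose $b\,\mathrm{Id}\preceq\Sigma\preceq2\,\mathrm{Id}$, where $\Sigma=\Sigma(U)$ and $0<b\le2\delta$. Initially this holds with $b=\lambda\wedge2\delta$. The update is $U'=\Omega^{-1/2}U$, where by (8)
$$\Sigma+\delta\,\mathrm{Id}\preceq\Omega\preceq\Sigma+3\delta\,\mathrm{Id}.$$
For every vector $e\neq0$, the ratio $|Ue|/|U'e|$ thus lies in $[\sqrt\delta,2]$. Substituting into the definition of $\Sigma(U')$ gives
$$\sqrt\delta\;\Omega^{-1/2}\Sigma\,\Omega^{-1/2}\preceq\Sigma(U')\preceq2\,\Omega^{-1/2}\Sigma\,\Omega^{-1/2}.$$
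Also $\Sigma\preceq\Omega\preceq(5\delta/b)\Sigma$. Since $\sqrt\delta/(5\delta)>2$, we get $2b\,\mathrm{Id}\preceq\Sigma(U')\preceq2\,\mathrm{Id}$.

After all the updates, $2\delta\,\mathrm{Id}\preceq\Sigma(U)\preceq2\,\mathrm{Id}$. By (8), $\widehat\Sigma=\widehat HU^\top$ is invertible with $\|\widehat\Sigma^{-1}\|\le1/\delta$.

**Steps 2 and 3.** Taylor's theorem gives a vector $\theta$ with $|\theta|\lesssim1$ and $|f_k-\psi^\top\theta|\lesssim h^\alpha$ on $I$. We also have
$$\nu(E)+\tau h^{-\alpha}\le\bar\nu\le\nu(E)+3\tau h^{-\alpha}.$$
From the definitions of $H$ and $v$, $|\widehat v-\widehat H\theta|\lesssim\tau+\lambda+h^\alpha\nu(E)\lesssim h^\alpha\bar\nu$. Since $\widehat H^{-1}=U^\top\widehat\Sigma^{-1}$,
$$|\psi^\top\widehat H^{-1}\widehat v-\psi^\top\theta|=|(U\psi)^\top\widehat\Sigma^{-1}(\widehat v-\widehat H\theta)|\lesssim|U\psi|\,\bar\nu\,h^\alpha.$$
On certified points this is $\lesssim h^\alpha$, which proves the first part of (3).

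By (8) and Markov's inequality, the part of $E$ left uncertified has mass at most $\bar\nu/2\le\nu(E)/2+\frac32\tau h^{-\alpha}$. After $\lceil\log_2n\rceil$ rounds, the remaining mass is at most $1/n+3\tau h^{-\alpha}\le4\tau h^{-\alpha}$. ∎

Assumption 2.3 implies that $\mathrm P$ has a bounded Lebesgue density. We use this fact from now on.

**Lemma S.2 (Extrapolation).** *There is $c_1\in(0,1/2)$ with the following property. Let $x\in S$ and $h\le1$. Suppose that for every $y\in S\cap B(x,h)$, the ball $B(y,c_1h)$ contains a point where $W_k\le2C_0h^\alpha$. Then $W_k(x)\lesssim h^\alpha$.*

*Proof.* Take $f,f'\in\mathcal H_k$, and let $p$ be the Taylor polynomial of degree $l$ of $f-f'$ at $x$. Let $p^*$ be the maximum of $|p|$ on the full Euclidean ball $\mathbb B$ of radius $2h$ about $x$. The Remez inequality of Brudnyi and Ganzburg (1973) states that, for measurable $E\subseteq\mathbb B$,
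$$p^*\le\{4d\,\mathrm{Leb}(\mathbb B)/\mathrm{Leb}(E)\}^l\sup_E|p|.$$
The set $S\cap B(x,h)$ has volume $\gtrsim h^d$, so it contains a point $y$ with $|p(y)|\ge cp^*$. By equivalence of norms on polynomials, $|\nabla p|\lesssim p^*/h$ on $\mathbb B$. For small $c_1$ it follows that $|p|\ge cp^*/2$ on $B(y,c_1h)$.

By hypothesis and Taylor's theorem, $|p|\lesssim h^\alpha$ at some point of that ball. Hence $|f(x)-f'(x)|\le p^*\lesssim h^\alpha$. ∎

The ball $B(y,c_1h)$ meets at most $2^d$ bins. By (3), it contains a point of $G_{k,h}$, where $W_k\le2C_0h^\alpha$, as soon as a completed survey has
$$\nu_k(B(y,c_1h))>2^dC_0\tau h^{-\alpha}.\tag{9}$$

## S.3 Counting the Bins with Small Gaps

By (3), the estimator pays for each bin in which the decision is difficult. We therefore bound the covering numbers of the level sets
$$\mathcal L_{k,h}=\{x\in S:\ 4C_0h^\alpha<g_k(x)\le4C_0(2h)^\alpha\},\qquad n^{-1/d}\le h\le1.$$

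**Lemma S.3.** *Let $E\subseteq S$, $a>0$ and $r\lesssim1$. Suppose that for each $x\in E$, at almost every point of $B(x,cr)$ some arm has gap in $(0,Cr^a]$. Then $\mathcal N(E,r)\lesssim r^{a\beta-d}$.*

*Proof.* Take a maximal $r$-separated subset of $E$. After decreasing $c$, the balls $B(x,cr)$ about its points are disjoint, and each has mass $\gtrsim r^d$. By Assumption 2.4, their total mass is $\lesssim r^{a\beta}$. ∎

For the next two lemmas, let $1<a\le\alpha$ and $l_a=\lceil a\rceil-1$. Let $u$ be a difference of two reward functions, so that $u$ is also $a$-Hölder. We use a local scale of the kind introduced by Fefferman and Phong (1978):
$$\rho(x)=\rho_{u,a}(x)=\max_{|\mathbf s|\le l_a}|\partial^{\mathbf s}u(x)|^{1/(a-|\mathbf s|)}\lesssim1.$$
Here $|\mathbf s|$ is the order of the multi-index $\mathbf s$.

**Lemma S.4.** *Write $\rho=\rho(x)$. There is $c_2\in(0,1)$ such that:*

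*(i) $|u|\lesssim r^a$ on $B(x,r)$ for every $r\ge\rho$.*

*(ii) Suppose $\rho>0$, with the maximum attained at order $i$. There is an orthonormal basis whose vectors $v$ all satisfy $|\partial_v^iu|\gtrsim\rho^{a-i}$ on $B(x,c_2\rho)$.*

*(iii) If $\rho>0$, then $\mathrm P(B(x,c_2\rho)\cap\{|u|\le t\})\lesssim\rho^d(t/\rho^a)^{1/l_a}$ for all $t>0$. In particular, $u\ne0$ almost everywhere on this ball.*

*Proof.* We have $|\partial^{\mathbf s}u(x)|\le\rho^{a-|\mathbf s|}$ for $|\mathbf s|\le l_a$, so (i) follows from Taylor's theorem.

For (ii), the map $v\mapsto\partial_v^iu(x)$ is a homogeneous polynomial with a coefficient of size at least $\rho^{a-i}$. A nonzero homogeneous polynomial is almost surely nonzero on every vector of a uniformly random orthonormal basis. By compactness of the unit sphere of such polynomials, some basis satisfies the claimed bound at $x$. By Taylor's theorem, derivatives of order $i$ vary by at most $Cc_2^{a-l_a}\rho^{a-i}$ on $B(x,c_2\rho)$. Take $c_2$ small.

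Part (iii) is trivial if $t\gtrsim\rho^a$. For smaller $t$, the set is empty if $i=0$. If $i\ge1$, we use the following estimate (Carbery et al., 1999): a function with $|u^{(i)}|\ge b$ on an interval has $\mathrm{Leb}\{|u|\le t\}\le C_i(t/b)^{1/i}$. Apply it on chords parallel to a basis vector from (ii). Fubini's theorem gives the bound $\rho^d(t/\rho^a)^{1/i}\le\rho^d(t/\rho^a)^{1/l_a}$. ∎

The next lemma says that below the scale $\rho$, the near-zeros of $u$ can be covered like a hypersurface.

**Lemma S.5.** *Let $0<r\le R\lesssim1$. Suppose every $x\in E$ satisfies $R/2<\rho(x)\le R$ and $\min_{B(x,r)}|u|\le r^a$. Then*
$$\mathcal N(E,r)\lesssim\mathcal N(E,R)\,(R/r)^{d-1}\log(2+1/r).$$

*Proof.* We may assume that $r/R$ is below a small constant, since otherwise the claim is trivial. It suffices to cover $E\cap B(x_0,c_2R/4)$ for each $x_0\in E$. Put $B_0=B(x_0,c_2R/2)$ and
$$\Psi=\frac{|\nabla u|}{|u|+r^a}.$$
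At each $x\in E$, the maximum defining $\rho(x)$ is attained at an order $i\ge1$. Otherwise Lemma S.4(ii) would give $|u|\gtrsim R^a$ on $B(x,r)$, contradicting the hypothesis.

**Total integral of $\Psi$.** Take the basis from Lemma S.4(ii) at $x_0$. On each chord of $B_0$ parallel to a basis vector $v$, Rolle's theorem shows that $u$ has at most $l_a$ monotone pieces. Since $|u|\le1$, the integral of $|\partial_vu|/(|u|+r^a)$ over a piece is at most $2\log(1+r^{-a})$. Integrating over chords and summing over the basis gives
$$\int_{B_0}\Psi\lesssim R^{d-1}\log(2+1/r).$$

**Contribution of one point.** For $x\in E$, put $\Theta=\max_{1\le|\mathbf s|\le l_a}|\partial^{\mathbf s}u(x)|\,r^{|\mathbf s|}$. Then $\Theta\ge r^a\{R/(2r)\}^{a-l_a}$, a large multiple of $r^a$. The oscillation of $u$ on $B(x,r)$ is $\lesssim\Theta$, so the hypothesis gives $|u|+r^a\lesssim\Theta$ there.

Let $p$ be the Taylor polynomial of degree $l_a$ at $x$. The set $B(x,r)$ contains an orthant of the full ball, so equivalence of norms gives $\int_{B(x,r)}|\nabla p|\gtrsim r^{d-1}\Theta$. Also $|\nabla u-\nabla p|\lesssim r^{a-1}$ on $B(x,r)$. Hence
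$$\int_{B(x,r)}\Psi\gtrsim r^{d-1}.$$

The balls of radius $r$ about a $3r$-separated subset of $E\cap B(x_0,c_2R/4)$ are disjoint and lie in $B_0$. Comparing the last two displays bounds their number and proves the lemma. ∎

**Proposition S.6.** *We have $\mathcal N(\mathcal L_{k,h},h)\lessapprox h^{\zeta-d}$, where $\zeta=\alpha\beta$ if $\alpha\le1$, and $\zeta=\alpha\beta\wedge1$ if $\alpha>1$.*

*Proof.* If $\alpha\le1$, then $g_k\asymp h^\alpha$ on $B(x,ch)$ for each $x\in\mathcal L_{k,h}$, and Lemma S.3 applies.

Let $\alpha>1$. Put $u_j=f_j-f_k$ and $\rho_j=\rho_{u_j,\alpha}$. Let $\mathcal K(x,r)$ be the set of arms that are optimal somewhere in $B(x,r)$. For $x\in\mathcal L_{k,h}$, define
$$r_0=g_k(x)^{1/\alpha}\asymp h,\qquad r_i=\max_{j\in\mathcal K(x,r_{i-1})}\rho_j(x),$$
and let $j_i$ attain the maximum.

An arm $j$ that is optimal at $x$ has $u_j(x)=r_0^\alpha$, so $r_1\ge r_0$. Since $\mathcal K(x,r)$ grows with $r$, the sequence is nondecreasing. The numbers $r_1,\dots,r_K$ take at most $K-1$ values, and the sequence is constant after its first repetition. Hence $r_K=r_{K-1}$.

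Let $R_i$ be the dyadic number with $R_i/2<r_i\le R_i$. Partition $\mathcal L_{k,h}$ according to $(R_0,\dots,R_{K-1})$ and $(j_1,\dots,j_{K-1})$. There are $O(\log^{K-1}n)$ classes. Fix one class $E$.

**The top scale.** Let $x\in E$ and $r=r_{K-1}$. Every $j\in\mathcal K(x,r)$ has $\rho_j(x)\le r$. So $g_k\lesssim r^\alpha$ on $B(x,r)$ by Lemma S.4(i). For $j=j_K$ we have $\rho_j(x)=r$, and $g_j=g_k-u_j\lesssim r^\alpha$ on the same ball.

By Lemma S.4(iii), $u_j\ne0$ almost everywhere on $B(x,c_2r)$. Wherever $u_j\neq0$, one of $g_j,g_k$ is positive. Lemma S.3 gives
$$\mathcal N(E,R_{K-1})\lesssim R_{K-1}^{\alpha\beta-d}.$$

**Descending the scales.** We have $u_{j_i}(x)\le g_k(x)\le R_{i-1}^\alpha$. Also $u_{j_i}\ge0$ at a point of $B(x,R_{i-1})$ where $j_i$ is optimal. By continuity, $|u_{j_i}|\le R_{i-1}^\alpha$ somewhere in that ball. Thus Lemma S.5 applies to $u_{j_i}$ with $(r,R)=(R_{i-1},R_i)$. Using it for $i=K-1,\dots,1$ gives
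$$\mathcal N(E,h)\lessapprox R_{K-1}^{\alpha\beta-d}(R_{K-1}/h)^{d-1}=R_{K-1}^{\alpha\beta-1}h^{1-d}.$$
Since $h\lesssim R_{K-1}\lesssim1$, the result follows. ∎

## S.4 Proofs of the Upper Bounds

We work on the event of Proposition 2.9. We have $T_s\asymp\varepsilon^{-2}h_s^{-2\alpha-2d}\log^4n$. All regret exponents are less than one. Hence the cost of epoch 0, which is at most $T_0\lessapprox n/N$, is within the bounds of Theorems 2.6 and 2.7.

### S.4.1 Theorem 2.6 when $\alpha\le1$ or $\beta\le1$

There are no wide epochs. Consider a round of epoch $s+1$, and put $\tau=\tau(T_s)$.

Suppose arm $k$ is active at $x\in\mathcal L_{k,h}$. By (4), $W_k(x)+W_{k^*}(x)>4C_0h^\alpha$. So for $j=k$ or $j=k^*$, the point $x$ was not certified at scale $h$ in epoch $s$. Both arms were active at $x$ in that epoch, so $x\in\bigcup_j(E_j\setminus G_{j,h})$.

On $E_j$ we have $\nu_j=\mathrm P$. By (3), this union has mass at most $KC_0\tau h^{-\alpha}$ in each bin. Consequently, for every $E\subseteq\mathcal L_{k,h}$,
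$$\int_{E\cap\{\underline g_k\le0\}}g_k\,d\mathrm P\lesssim h^\alpha\mathrm P(E)\wedge\tau\,\mathcal N(E,h).\tag{10}$$
A minimum is at most any weighted geometric mean, so
$$h^{\mathsf A}\wedge\tau h^{-\mathsf B}\le\tau^{\mathsf A/(\mathsf A+\mathsf B)}\qquad(\mathsf A>0,\ \mathsf B\ge0).\tag{11}$$

Take $E=\mathcal L_{k,h}$. By Assumption 2.4 and Proposition S.6, we may use $\mathsf A=\alpha(1+\beta)$ and $\mathsf B=d-\zeta$. Their sum is $\alpha+d+\gamma_0$, so (10) is $\lessapprox\tau^{2\omega(\beta)}$.

There are $O(\log n)$ level sets. Gaps below the lowest one contribute $\lesssim n^{-\alpha(1+\beta)/d}\le N^{-\omega(\beta)}$ per round. Since $T_{s+1}\lesssim T_s$,
$$R_n\lessapprox nN^{-\omega(\beta)}+\sum_{s:\,T_s\le n}T_s(T_s\varepsilon^2)^{-\omega(\beta)}\lessapprox nN^{-\omega(\beta)}.\qquad∎$$

### S.4.2 Theorem 2.6 when $\alpha>1$ and $\beta>1$

Functions in $\mathcal H$ are $L_1$-Lipschitz, so $\underline g_k$ is $2L_1$-Lipschitz. We claim that after a wide epoch $s$,
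$$x\in S\ \text{ and }\ \underline g_k(x)\le4L_1h_s\quad\Longrightarrow\quad W_k(x)\lesssim h_s^\alpha.\tag{12}$$

Since $\underline g_k$ increases over time, before the epoch we had $\underline g_k\le8L_1h_s$ throughout $B(x,2h_s)$. Let $y\in S\cap B(x,h_s)$. Either $B(y,c_1h_s)$ already contained a point with $W_k\le h_s^\alpha$, or it was contained in $E_k$. In the second case its $\nu_k$-mass was at least $\underline c(c_1h_s)^d$, so (9) holds for small $c_T$. Lemma S.2 now gives (12).

By (4) and (12), every arm pulled on $S$ in a wide epoch $s+1$ has gap at most $4L_1h_s+Ch_s^\alpha\lesssim h_{s+1}$. After the last wide epoch only active arms are pulled, and their gaps are $\lesssim h_\circ^\alpha$. By Assumption 2.4,
$$R_n\lesssim\sum_{s:\,h_s\ge h_\circ}T_sh_s^{1+\beta}+nh_\circ^{\alpha(1+\beta)}\lessapprox\varepsilon^{-2}h_\circ^{1+\beta-2\alpha-2d}+nh_\circ^{\alpha(1+\beta)}.$$
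Because $h_\circ^{2\alpha+2d+(\alpha-1)(1+\beta)}\asymp1/N$, both terms are of order $nN^{-\omega(\beta)}$. ∎

### S.4.3 The upper bound in Theorem 2.7

For $d=1$ this is Theorem 2.6. Let $d\ge2$, so that $1<a\beta\le d$, and note that $l_a=q$. By the summation in Section S.4.1, it suffices to bound the left side of (10) for $E=\mathcal L_{k,h}$ by $\lessapprox\tau^{2\omega_2}$.

Put $u=f_1-f_2$ and $\rho=\rho_{u,a}$. Choose $r=Ch\ge h$ so that $|u|\le r^a$ on $\mathcal L_{k,h}$. Split $\mathcal L_{k,h}$ into the part $E_*$ where $\rho\le r$, and $O(\log n)$ parts $E_R$ where $R/2<\rho\le R$, for $R=2r,4r,\dots$.

**The part $E_*$.** For $x\in E_*$, Lemma S.4(i) gives $|u|\lesssim h^a$ on $B(x,r)$. Since $\rho_{u,\alpha}(x)\ge|u(x)|^{1/\alpha}\ge h$, Lemma S.4(iii) with smoothness $\alpha$ gives $u\neq0$ almost everywhere on $B(x,c_2h)$. So $\mathcal N(E_*,h)\lesssim h^{a\beta-d}$ by Lemma S.3.

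Apply (10) and (11) with $\mathsf A=\alpha(1+\beta)$ and $\mathsf B=d-a\beta$. The resulting exponent of $\tau$ is twice the second term in $\omega_2$.

**The parts $E_R$.** Lemmas S.3 and S.4 give $\mathcal N(E_R,R)\lesssim R^{a\beta-d}$. Lemmas S.4(iii) and S.5 then give
$$\mathrm P(E_R)\lesssim R^{a\beta}(h^\alpha/R^a)^{1/q},\qquad\mathcal N(E_R,h)\lessapprox R^{a\beta-1}h^{1-d}.$$
Write $R\asymp h^\vartheta$ with $\vartheta\in[0,1]$. Apply (10) and (11) with
$$\mathsf A=\alpha(1+1/q)-\vartheta a(1/q-\beta),\qquad\mathsf B=d-1-\vartheta(a\beta-1)\ge0.$$
The ratio $\mathsf A/(\mathsf A+\mathsf B)$ is a linear-fractional function of $\vartheta$, so it is smallest at an endpoint. At $\vartheta=0$ it equals $2\omega(1/q)$. At $\vartheta=1$ we have $\mathsf B=d-a\beta$ and
$$\mathsf A=\alpha(1+\beta)+(\alpha-a)(1/q-\beta)\ge\alpha(1+\beta),$$
so the ratio is at least the one found for $E_*$. Every part therefore contributes $\lessapprox\tau^{2\omega_2}$. ∎

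### S.4.4 Theorem 3.3

Here logarithms are of $\bar n$. The arguments of Sections S.4.1 and S.4.2 remain valid when the sets $\mathcal H_k$ are initialized by the sources. They give the bound corresponding to $m=0$.

Fix $m\ge1$, and let $\tau_m$ be the tolerance of its survey. Let $h$ be the smallest dyadic number with $h^{\alpha+d+\gamma_m}\ge C\tau_m/\kappa_m$, for a large constant $C$. Then
$$\bar n^{-1/d}\le h\lessapprox N_m^{-1/(2\alpha+2d+2\gamma_m)}.$$
It suffices to show that $R_n\lessapprox nh^{\alpha(1+\beta)}$, which is trivial if $h>1$.

Let $h\le1$. By Definition 3.1, $\nu_k(B(y,c_1h))\gtrsim\kappa_mh^{d+\gamma_m}$ for all $y\in S$ and all $k$, so (9) holds. Lemma S.2 gives $W_k\le C'h^\alpha$ on $S$ before the first target user arrives.

If $C'h^\alpha>h_\circ^\alpha$, then $nN^{-\omega(\beta)}\lesssim nh^{\alpha(1+\beta)}$, and the bound for $m=0$ suffices. Otherwise the condition $W_k>h_s^\alpha$ fails on $S$ in every wide epoch, so only active arms are pulled there. By (4) their gaps are at most $2C'h^\alpha$, and Assumption 2.4 gives $R_n\lesssim nh^{\alpha(1+\beta)}$. ∎
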